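# A short proof of the Ginchev–Ivanov second-order sufficient conditions for a global minimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ginchev and Ivanov [J. Math. Anal. Appl. 340 (2008) 646–657] proved that second-order Karush–Kuhn–Tucker conditions, with multipliers depending on the critical direction, are sufficient for a global minimum $\bar x$ under inequality constraints on an open set. They assume that the objective function is second-order pseudoconvex at $\bar x$, that the active constraints are quasiconvex at $\bar x$, and that these functions are differentiable at $\bar x$ and have second-order derivatives in the critical directions. We give a shorter proof under the same hypotheses. One comparison of the Lagrange function with the objective function along a segment replaces the term-by-term analysis of their derivatives. The proof uses no second-order derivative of an individual constraint. It also yields the two companion theorems on strict global minima, which assume strict second-order pseudoconvexity.

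*Keywords:* Nonsmooth optimization; Global minimum; Second-order optimality conditions; Second-order pseudoconvex functions; Quasiconvex functions

## 1. Introduction

The conditions of Kuhn and Tucker [8] involve the behaviour of the data near one point only, so some form of convexity is needed before they can certify a global solution. First-order results of this kind go back to Arrow and Enthoven [1] and to Mangasarian [9, Theorem 10.1.2], who takes a pseudoconvex objective function and quasiconvex constraints. Ginchev and Ivanov introduced the wider class of second-order pseudoconvex functions [3]. In [4, Theorem 1] they showed that such an objective function is admissible once a second-order condition is added. As in the local theory of Ben-Tal [2], the multipliers may change with the direction. Problems with quasiconvex data whose second-order stationary points are all global minimizers were later characterized in [5]. The theorem was extended to vector problems by Ivanov [6, Theorem 1] and by Tuyen, Yao, Wen and Xiao [11, Theorem 3.1], and a Fritz John version over cones appears in [7, Theorem 6].

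This note concerns the problem

$$\text{Minimize}\quad f_0(x)\quad\text{subject to}\quad x\in X,\quad f_i(x)\le 0,\quad i=1,\dots,m, \tag{P}$$

where $X\subset\mathbf R^n$ is open and $f_0,\dots,f_m$ are real functions on $X$. Our aim is to simplify the proof of [4, Theorem 1], the result which that paper singles out in its introduction and in its closing section. The necessary conditions and the local sufficient conditions of [4] are not treated here.

The proofs in [4,6,11] split the first and second derivatives of the Lagrange function into summands and examine each summand. We leave the Lagrange function whole. If a better feasible point exists, then on the start of the segment leading to it the objective function decreases at least quadratically, and the Lagrange function lies below the objective function. This is incompatible with the optimality conditions. The argument uses only the definitions.

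Section 2 contains the theorem and its proof. Strict global minima are considered in Section 3. In Section 4 we compare the proof with the earlier ones and indicate where its ingredients come from.

## 2. Sufficient conditions for a global minimum

We first recall the notions that enter the theorem. Let $f:X\to\mathbf R$ and $x\in X$.

If $f$ is differentiable at $x$, its *second-order directional derivative* in the direction $d\in\mathbf R^n$ is

$$f''(x,d)=\lim_{t\to+0}\frac{2}{t^2}\bigl(f(x+td)-f(x)-t\nabla f(x)d\bigr),$$

whenever the limit exists in $[-\infty,+\infty]$.

The function $f$ is *quasiconvex at $x$* [9] if $f(x+t(y-x))\le f(x)$ for all $y\in X$ with $f(y)\le f(x)$ and all $t\in[0,1]$ with $x+t(y-x)\in X$.

The function $f$ is *second-order pseudoconvex*, or *2-pseudoconvex*, *at $x$* [3,4] if it is differentiable at $x$ and, for every $y\in X$ with $f(y)<f(x)$, the direction $d=y-x$ satisfies

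$$\text{either}\quad \nabla f(x)d<0,\qquad\text{or}\quad \nabla f(x)d=0\ \text{ and }\ f''(x,d)<0. \tag{1}$$

The second alternative includes the existence of $f''(x,d)$. Formula (1) merely combines the two implications that define this notion in [4].

Let $S$ be the feasible set of (P). For $\bar x\in S$, let $I(\bar x)=\{i\in\{1,\dots,m\}\mid f_i(\bar x)=0\}$ be the set of active indices. A direction $d$ is *critical* at $\bar x$ if $\nabla f_i(\bar x)d\le0$ for every $i\in\{0\}\cup I(\bar x)$.

**Theorem 1** (Ginchev and Ivanov [4, Theorem 1]). *Let $X$ be open and $\bar x\in S$. Assume that each $f_i$, $i\in\{0\}\cup I(\bar x)$, is differentiable at $\bar x$ and has a second-order derivative at $\bar x$ in every critical direction. Let $f_0$ be 2-pseudoconvex at $\bar x$, and let the active constraints be quasiconvex at $\bar x$. Suppose that to every critical direction $d$ there correspond $\lambda_1,\dots,\lambda_m\ge0$ such that the Lagrange function $L=f_0+\sum_{i=1}^m\lambda_if_i$ satisfies*

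$$\lambda_if_i(\bar x)=0\quad(i=1,\dots,m),\qquad \nabla L(\bar x)=0,\qquad L''(\bar x,d)\ge0. \tag{2}$$

*Then $\bar x$ is a global minimizer of* (P).

**Proof.** Suppose that $x\in S$ and $f_0(x)<f_0(\bar x)$. Put $d=x-\bar x$ and $x_t=\bar x+td$. For small $t>0$ we have $x_t\in X$, and quasiconvexity gives

$$f_i(x_t)\le f_i(\bar x)=0,\qquad i\in I(\bar x). \tag{3}$$

Thus no active constraint has a positive derivative along $d$, and by (1) neither has $f_0$. So $d$ is critical; let $L$ be its Lagrange function. Only active constraints occur in $L$, hence $L(\bar x)=f_0(\bar x)$ and, by (3), $L(x_t)\le f_0(x_t)$. Since $\nabla L(\bar x)=0$,

$$0\le L''(\bar x,d)=\lim_{t\to+0}\frac{L(x_t)-L(\bar x)}{t^2/2}\le\lim_{t\to+0}\frac{f_0(x_t)-f_0(\bar x)}{t^2/2}. \tag{4}$$

The last limit is $-\infty$ under the first alternative in (1), and it is $f_0''(\bar x,d)<0$ under the second. This contradicts (4). $\square$

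**Remark 1.** The points $x_t$ may violate inactive constraints, whose multipliers are zero. Hence nothing is assumed about these constraints, and $X$ need not be convex. Infinite second-order derivatives require no separate treatment. One may also read $L''(\bar x,d)$ in (2) as the sum $f_0''(\bar x,d)+\sum_{\lambda_i>0}\lambda_if_i''(\bar x,d)$. Whenever this sum is defined, it equals the limit used above.

The second-order derivatives of the constraints did not appear in the proof, and their gradients served only to show that $d$ is critical. We therefore have the following variant, in which no constraint is assumed to be differentiable.

**Theorem 2.** *Let $X$ be open and $\bar x\in S$. Let $f_0$ be 2-pseudoconvex at $\bar x$, and let the active constraints be quasiconvex at $\bar x$. Suppose that for every $d=x-\bar x$ with $x\in S$ and $\nabla f_0(\bar x)d\le0$ there are $\lambda_1,\dots,\lambda_m\ge0$ such that $L$ is differentiable at $\bar x$, the derivative $L''(\bar x,d)$ exists, and* (2) *holds. Then $\bar x$ is a global minimizer of* (P).

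**Proof.** If $x\in S$ and $f_0(x)<f_0(\bar x)$, then $\nabla f_0(\bar x)(x-\bar x)\le0$ by (1), so multipliers for $d=x-\bar x$ are available. Relations (3) and (4) follow as before and give the same contradiction. $\square$

**Example 1.** The following problem on $X=\mathbf R^2$ is a modification of [4, Example 1]:

$$\text{Minimize}\quad f_0=x_1|x_1|\quad\text{subject to}\quad f_1=|x_2|-x_1\le0.$$

Take $\bar x=0$. Then $\nabla f_0(0)=0$ and $f_0''(0,d)=2d_1|d_1|$, so $f_0$ is 2-pseudoconvex at $0$. The constraint is convex and active, but it is not differentiable at $0$, and Theorem 1 does not apply. With $\lambda_1=0$ we have $L''(0,x)=2x_1^2\ge0$ for all $x\in S$. By Theorem 2, the origin is a global minimizer.

## 3. Sufficient conditions for a strict global minimum

Following [4], we call $f$ *strictly 2-pseudoconvex at $x$* if it is differentiable at $x$ and (1) holds with $d=y-x$ for every $y\in X$ such that $y\ne x$ and $f(y)\le f(x)$. A point $\bar x\in S$ is a *strict global minimizer* if $f_0(x)>f_0(\bar x)$ for all $x\in S\setminus\{\bar x\}$.

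**Theorem 3** ([4, Theorem 3]). *Under the hypotheses of Theorem 1, let $f_0$ be strictly 2-pseudoconvex at $\bar x$. Then $\bar x$ is a strict global minimizer of* (P).

**Proof.** Suppose that $x\in S$, $x\ne\bar x$ and $f_0(x)\le f_0(\bar x)$. Then $f_0$ satisfies (1) at $\bar x$ with $d=x-\bar x$. The proof of Theorem 1 used the inequality $f_0(x)<f_0(\bar x)$ only to obtain (1), so it applies unchanged. $\square$

In the Fritz John form the multiplier of the objective function may vanish.

**Theorem 4** ([4, Theorem 4]). *Let $X$ be open and $\bar x\in S$. Assume that each $f_i$, $i\in\{0\}\cup I(\bar x)$, is strictly 2-pseudoconvex at $\bar x$ and has a second-order derivative at $\bar x$ in every critical direction. Suppose that to every critical direction $d$ there correspond $\lambda_0,\dots,\lambda_m\ge0$, not all zero, such that $L=\sum_{i=0}^m\lambda_if_i$ satisfies* (2). *Then $\bar x$ is a strict global minimizer of* (P).

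**Proof.** Suppose that $x\in S$, $x\ne\bar x$ and $f_0(x)\le f_0(\bar x)$, and put $d=x-\bar x$. Each $f_i$, $i\in\{0\}\cup I(\bar x)$, has $f_i(x)\le f_i(\bar x)$ and therefore satisfies (1). Hence $d$ is critical and, as at the end of the proof of Theorem 1,

$$q_i:=\lim_{t\to+0}\frac{f_i(\bar x+td)-f_i(\bar x)}{t^2/2}\in[-\infty,0). \tag{5}$$

For the multipliers corresponding to $d$, the equality $\nabla L(\bar x)=0$ gives $L''(\bar x,d)=\sum_{\lambda_i>0}\lambda_iq_i<0$, contrary to (2). $\square$

## 4. Comparison remarks

The original proof of Theorem 1 and the proofs of its vector extensions [6, Theorem 1] and [11, Theorem 3.1] follow one scheme. They first show that $d=x-\bar x$ is critical, using a lemma on gradients of quasiconvex functions [9, Theorem 9.1.4]. Then they take four further steps:

1. They expand $\nabla L(\bar x)d=0$ into nonpositive terms and conclude that every term vanishes.
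2. They pass to the positive multipliers to obtain $\nabla f_i(\bar x)d=0$, and they deduce that the objective function falls under the second alternative in (1).
3. They use quasiconvexity a second time to show that $f_i''(\bar x,d)\le0$ for these constraints.
4. They split $L''(\bar x,d)$ into the second-order derivatives of the separate functions and add the resulting inequalities.

We keep the verification of criticality, which is read off from (3). The four remaining steps are replaced by the inequality $L(x_t)\le f_0(x_t)$. The earlier proofs are already elementary, so the gain lies in removing these steps, together with any need for the derivatives $f_i''$ of the constraints. What makes this possible is that both alternatives in (1) give the same conclusion, namely a negative limit in (5). It is thus unnecessary to find out which of them occurs.

The same shortening applies to the vector case. There the objective functions $h_1,\dots,h_p$ are all 2-pseudoconvex at $\bar x$, and $L$ contains $\sum_j\mu_jh_j$, with $\mu\ge0$ and $\mu\ne0$, in place of $f_0$. If a feasible point strictly improves every $h_j$, then each $h_j$ has a negative limit (5). So has their combination, and (4) again gives a contradiction.

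The bound of the Lagrange function by the objective function is not new. It is the inequality behind weak duality and behind the classical second-order sufficient conditions for a local minimum (see McCormick [10]), and it is used in the proof of the local result [4, Theorem 9]. The closest argument known to us is the proof of [11, Theorem 3.4]. There, second-order expansions along the segment are multiplied by the multipliers and added before the limit is taken. That theorem, however, assumes quasiconvex objective functions, finite second-order derivatives and the strict inequality $L''(\bar x,d)>0$. In [7, Theorem 6] the constraints are merged into one function, assumed strictly second-order pseudoconvex, but the proof still passes through the vanishing of the first-order terms. The contribution of this note is to combine the classical bound with the reading (5) of 2-pseudoconvexity. We have not found this proof of Theorem 1 in the literature.
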